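# On the best frequentist coverage of credible intervals with monotone endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-dimensional signal plus noise model with noise level $\sigma$ and a symmetric, unimodal, analytic noise density with exponentially decaying tails. For a given prior and $\alpha<1/2$, we ask how well an interval of posterior probability exactly $1-\alpha$ can cover if its endpoints are non-decreasing in the observation. For a proper prior with positive continuous density, at most one such interval is a confidence interval, and after a generic smooth perturbation of the prior none is. For positive $C^5$ prior densities with smooth exponential tails, we identify the smallest attainable coverage error, up to a remainder, with the maximal modulus of an explicit lattice sum. This error is $O(\sigma^\gamma)$ if and only if the Fourier transform of the prior is $O(|\xi|^{-\gamma})$. If the derivative of the log-prior is bounded and analytic in a strip, as for the Cauchy prior, the error is exponentially small in $1/\sigma$.

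## 1 Introduction

A credible interval is rarely a confidence interval of the same level. There is, however, much freedom in choosing it: for each observation, the excluded posterior mass can be split arbitrarily between the two tails. It is natural to hope that this freedom suffices to obtain exact coverage without changing the prior. Duisters and Schmidt-Hieber [4] show that the coverage of highest posterior density sets under a class of spike-and-slab priors can fall to about $1-3\alpha/2$. They close by posing the construction of sets that are both credible and confidence sets as a major challenge.

We study this question in their model, with a noise level added. We observe
$$X=\theta+\sigma\varepsilon,\tag{1}$$
where $\varepsilon$ has known density $g$ and c.d.f. $G$. For normal noise and $\sigma=n^{-1/2}$, this is the mean of $n$ observations. Fix $\alpha\in(0,1/2)$ and a prior density $\pi$. An interval $I(x)=[L(x),U(x)]$, possibly with infinite endpoints, is called *credible* if
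$$\Pi\big(I(x)\,\big|\,X=x\big)=1-\alpha\quad\text{for all }x.$$
Its coverage is $C(\theta)=P_\theta(\theta\in I(X))$. We call $I$ *monotone* if $L$ and $U$ are non-decreasing, so that a larger observation never lowers either limit. If $g$ is log-concave, the equal-tailed interval is monotone under every prior.

Our first result is an impossibility theorem. For a generic proper prior with positive continuous density, no monotone credible interval is a confidence interval, at any sample size. For the Laplace prior, none is once $\sigma$ is small.

The main result determines how close one can get. Let $z=G^{-1}(1-\alpha/2)$, and tile the real line with standard intervals $[x_j-\sigma z,x_j+\sigma z]$. Average their posterior probabilities given $X=x_j$, with weights given by the marginal density of $X$, and compare the average with $1-\alpha$. For sufficiently regular priors with exponential tails, the largest discrepancy over all positions of the tiling is, up to a remainder, the smallest coverage error of any monotone credible interval. By Poisson summation, this error is governed by the Fourier transform of the prior at multiples of $1/(2\sigma z)$. For such priors, matching to all orders is possible exactly when the density is infinitely differentiable.

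Most earlier work chooses the prior and not the interval. Lindley [5] showed that one-sided statements agree at all levels only in location problems with a flat prior. Welch and Peers [13] started the asymptotic theory, which is surveyed in [2]. Exact matching priors for suitable credible sets exist on finite parameter spaces (Müller and Norets [9]) and on compact ones (Duanmu, Roy and Smith [3]). For the flat prior on a half-line, coverage bounds are given in [7], and in [6] for a class of rules that split $\alpha$ between the tails.

Closest to our work are Severini [11] and Sweeting [12], who fix a smooth prior and adjust the interval by asymptotic expansions. Sweeting obtains agreement to fourth order, that is, with error $O(n^{-2})$. Both treat general regular one-parameter models, whereas we treat only (1). Within (1), we go beyond every fixed order and prove lower bounds over all monotone intervals. We know of no earlier lower bounds of this kind for proper priors with positive density.

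Three ideas in the proofs come from the dynamics of area-preserving maps. Lemma 2.3 is a quantitative form of Poincaré's recurrence argument, the lattice sum is an analogue of Melnikov's function [8], and Lemma 5.2 uses Neishtadt's device of iterating on shrinking complex strips [10]. No result from that theory is needed.

Section 2 treats exact matching and Section 3 the smallest coverage error. Section 4 discusses limitations. The proofs are in Section 5.

## 2 Exact matching

The following condition is in force throughout. It holds for normal and logistic noise.

**Assumption 1.** The density $g$ is positive, symmetric and real analytic, with $g'<0$ on $(0,\infty)$. For some $c_0>0$, the functions $g,g',g''$ are $O(e^{-c_0|v|})$.

We call a monotone credible interval *matching* if $C(\theta)\ge1-\alpha$ for almost every $\theta$. For a probability density $\pi$, Fubini's theorem gives $\int C\pi=1-\alpha$. Hence, if $\pi$ is positive, a matching interval has $C=1-\alpha$ almost everywhere.

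For a compact interval $J$ of positive length, let $\mathcal H_J$ be the Fréchet space of $C^\infty$ functions supported in $J$.

**Theorem 2.1.** *Let $\pi$ be a positive continuous probability density and let $\sigma>0$.*

*(i) Any two matching intervals agree for all but countably many $x$.*

*(ii) For every $J$, the set of $h\in\mathcal H_J$ for which the prior proportional to $\pi e^h$ has a matching interval is closed and nowhere dense.*

By Baire's theorem, there is a dense $G_\delta$ set of $h\in\mathcal H_J$ for which no matching interval exists at any $\sigma=n^{-1/2}$, $n\ge1$, and any rational $\alpha<1/2$. The perturbation can be arbitrarily small and confined to an arbitrarily short interval. Part (i) fails for the flat improper prior, where every constant split of $\alpha$ gives a matching interval.

Failure also occurs for a prior in common use.

**Proposition 2.2.** *For all sufficiently small $\sigma$, the Laplace prior $\pi(\theta)=e^{-|\theta|}/2$ has no matching interval.*

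Both results rest on one inequality. Let $m$ denote the marginal density of $X$, and split the non-coverage $1-C(\theta)$ into
$$p(\theta)=P_\theta\big(L(X)>\theta\big),\qquad q(\theta)=P_\theta\big(U(X)<\theta\big).$$

**Lemma 2.3.** *Let $\sigma=1$. Let $\pi_1,\pi_2$ be positive continuous, possibly improper, prior densities with finite $m_i=g*\pi_i$. Suppose that both equal an integrable function $\pi$ on $(s,\infty)$. Let $I_i$ be a monotone credible interval for $\pi_i$ with $C_i\ge1-\alpha'$ almost everywhere, where $\alpha'<1/2$, and put $z_0=G^{-1}(1-\alpha')$. Then $L_i(x)\le x-z_0$, $U_i(x)\ge x+z_0$, and*
$$\int_s^\infty\big(|p_1-p_2|+|q_1-q_2|\big)\pi\le4\sum_{j\ge0}\int_{s+2jz_0}^\infty\big(|C_1-C_2|\pi+|m_1-m_2|\big).$$
*The mirror statement holds on $(-\infty,s)$.*

Thus the requirements on the far right already determine a matching interval, and so do those on the far left. The two solutions have to coincide, and usually they do not.

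## 3 The smallest coverage error

Define
$$\delta_\sigma(\pi)=\inf_I\ \operatorname*{ess\,sup}_\theta\,\big|C(\theta)-(1-\alpha)\big|,$$
where the infimum runs over all monotone credible intervals. For analytic priors this quantity is very small.

**Theorem 3.1.** *Let $\pi$ be a positive, possibly improper, prior density such that $(\log\pi)'$ extends to a bounded analytic function on a strip around the real axis. Then there is $c>0$ such that, for all small $\sigma$, some monotone credible interval with endpoints $x\pm\sigma z+O(\sigma^2)$ satisfies*
$$\sup_\theta|C(\theta)-(1-\alpha)|\le e^{-c/\sigma}.$$

The theorem covers the Cauchy, Student and logistic priors. For a normal mean, the error is at most $e^{-c\sqrt n}$.

We now allow priors of limited smoothness.

**Assumption 2.** The prior $\pi$ is a positive continuous probability density. Outside a compact interval, $\psi=\log\pi$ is $C^\infty$, each derivative of order at least one is bounded, and $\psi'(\theta)\operatorname{sign}(\theta)$ is at most a negative constant.

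With $x_j=t+2j\sigma z$, put
$$M_\sigma(t)=2\sigma z\sum_{j\in\mathbb Z}m(x_j)\Big\{\Pi\big([x_j-\sigma z,x_j+\sigma z]\,\big|\,X=x_j\big)-(1-\alpha)\Big\}.$$
Let $\mathbf e(t)=\exp(2\pi it)$, the only place where $\pi$ denotes the number, and let $\hat f(\xi)=\int f(t)\mathbf e(-\xi t)\,dt$. Define
$$k(v)=g(v)\big(\mathbf 1(|v|\le z)-(1-\alpha)\big),$$
so that $\int k=\int vk(v)\,dv=0$. For the priors in the next theorem, Poisson summation gives
$$M_\sigma(t)=\sum_{j\ne0}\hat k\Big(\frac j{2z}\Big)\,\hat\pi\Big(\frac j{2\sigma z}\Big)\,\mathbf e\Big(\frac{jt}{2\sigma z}\Big).\tag{2}$$

**Theorem 3.2.** *Suppose that Assumption 2 holds and that $\hat\pi(\xi)=O(|\xi|^{-\gamma})$ for some $\gamma>4$. Put $\kappa=\min\{1/4,(\gamma-4)/6\}$. Then, as $\sigma\to0$,*
$$\delta_\sigma(\pi)=\max_t|M_\sigma(t)|+O(\sigma^{\gamma+\kappa}).$$
*Moreover, there is a monotone credible interval with endpoints $x\pm\sigma z+O(\sigma^2)$ such that, uniformly in $\theta$,*
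$$C(\theta)=1-\alpha-M_\sigma(\theta-\sigma z)+O(\sigma^{\gamma+1/4}).$$

By (2), the leading term is $O(\sigma^\gamma)$. Up to the remainder, the coverage of this interval oscillates around $1-\alpha$ with period equal to the length of the standard interval.

**Corollary 3.3.** *Suppose that Assumption 2 holds and that $\hat\pi(\xi)=O(|\xi|^{-\gamma_0})$ for some $\gamma_0>4$, which is the case if $\pi\in C^5$. Then, for every $\gamma>0$,*
$$\delta_\sigma(\pi)=O(\sigma^\gamma)\iff\hat\pi(\xi)=O(|\xi|^{-\gamma}).$$
*In particular, $\delta_\sigma(\pi)=O(\sigma^\gamma)$ for all $\gamma$ if and only if $\pi\in C^\infty$.*

As an example, let $\pi$ be the density of a sum of $N\ge3$ independent standard Laplace variables. It equals $e^{-|\theta|}$ times a polynomial in $|\theta|$ with positive coefficients, and $\hat\pi(\xi)\sim c_N\xi^{-2N}$ with $c_N>0$. Theorem 3.2 and (2) give
$$\frac{\delta_\sigma(\pi)}{\sigma^{2N}}\longrightarrow c_N\max_t\Big|\sum_{j\ne0}\hat k\Big(\frac j{2z}\Big)\Big(\frac{2z}j\Big)^{2N}\mathbf e(jt)\Big|.$$
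The limit is positive by Lemma 5.1. The only point at which this prior is not smooth is the origin. That point alone fixes the best order of matching at $n^{-N}$.

## 4 Discussion

The lower bounds concern monotone intervals whose posterior probability is exactly $1-\alpha$. If more posterior mass is allowed, the convex hull of a credible interval and a confidence interval trivially has both properties. We make no claim about non-monotone intervals, which do occur in [4]. The improper spike-and-slab priors of [4] are also outside our assumptions.

We do not know whether the Cauchy or the normal prior itself has a matching interval. Theorem 2.1 shows only that generic perturbations of them have none, and the normal prior is not covered by Section 3. It is also open whether the restriction $\gamma>4$ in Theorem 3.2 can be weakened.

## 5 Proofs

Dividing $X$ and $\theta$ by $\sigma$ turns (1) into a model with unit noise level and prior density proportional to $\pi(\sigma\,\cdot)$. We use these units unless stated otherwise, and we do not normalize priors. Write $\mathsf Pf(x)=\sum_{j\in\mathbb Z}f(x+2jz)$.

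For a monotone interval $I$, the set $\{x:\theta\in I(x)\}$ is an interval with non-decreasing endpoints $a(\theta)$ and $b(\theta)$. We have $q(\theta)=G(a(\theta)-\theta)$ and $p(\theta)=G(\theta-b(\theta))$. The *defect* of $I$ under $\pi$ is
$$r(x)=\int\big(\mathbf 1(\theta\in I(x))-(1-\alpha)\big)g(x-\theta)\pi(\theta)\,d\theta.$$
It vanishes identically if and only if $I$ is credible.

**Lemma 5.1.** *The function $\mathsf Pk$ is not almost everywhere zero. Hence $\hat k(j/(2z))\neq0$ for some $j\ne0$.*

*Proof.* On $(-z,z)$ we have $\mathsf Pk=g-(1-\alpha)\mathsf Pg$. The function $\mathsf Pg$ is $C^1$, even and $2z$-periodic, so its derivative at $z$ is zero. But $g'(z)<0$. The second claim follows because $\hat k(0)=0$. ∎

### 5.1 Proofs for Section 2

**Proof of Lemma 2.3.** For almost every $\theta<L_i(x)$, monotonicity gives $P_\theta(X\ge x)\le p_i(\theta)\le\alpha'$, that is, $\theta\le x-z_0$. Hence $L_i(x)\le x-z_0$. The bound on $U_i$ follows in the same way.

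Let $\nu_x(d\theta)=g(x-\theta)\pi_1(\theta)\,d\theta$. The events $\{L_1(X)>\theta\}$ and $\{L_2(X)>\theta\}$ are nested, and so are the corresponding events for $U_1,U_2$. For $u\ge s$, Fubini's theorem therefore gives
$$V_L(u):=\int_u^\infty(p_2-p_1)_+\pi=\int\nu_x\{\theta>u:L_1(x)\le\theta<L_2(x)\}\,dx,$$
$$V_U(u):=\int_u^\infty(q_1-q_2)_+\pi=\int\nu_x\{\theta>u:U_1(x)<\theta\le U_2(x)\}\,dx.$$
Since $p_i+q_i=1-C_i$,
$$V_U(u)\le V_L(u)+\int_u^\infty|C_1-C_2|\pi.$$

Only those $x$ with $L_2(x)>u$ contribute to $V_L(u)$. For them, $x>u+z_0$ and $U_1(x)>u+2z_0$. Also $I_2(x)\subset(s,\infty)$, so $\nu_x(I_i(x))=(1-\alpha)m_i(x)$ for both $i$. With signed integrals, this reads
$$\int_{L_1(x)}^{L_2(x)}d\nu_x=\int_{U_1(x)}^{U_2(x)}d\nu_x+(1-\alpha)(m_1-m_2)(x).$$
Taking positive parts and integrating over these $x$ yields
$$V_L(u)\le V_U(u+2z_0)+\int_u^\infty|m_1-m_2|.$$

Iterate the two inequalities. As $\pi$ is integrable, $V_L(u)\to0$ for $u\to\infty$. Thus $V_L(s)$ and $V_U(s)$ are each bounded by the series in the lemma. Exchanging the indices 1 and 2 bounds the negative parts. ∎

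**Proof of Theorem 2.1.** (i) For two matching intervals, the right side in Lemma 2.3 is zero for every $s$. By the formulas for $V_L$ and $V_U$, their endpoints agree almost everywhere. They therefore agree at all common continuity points.

(ii) Let $\mathcal A$ be the set in question. Suppose $h_n\in\mathcal A$ and $h_n\to h$. By Helly's theorem, the endpoints of the matching intervals converge pointwise in $[-\infty,\infty]$ along a subsequence, say to $L$ and $U$. The posteriors converge in total variation and have no atoms, so $[L,U]$ is credible for $\pi e^h$. For all but countably many $\theta$, the sets $\{L=\theta\}$ and $\{U=\theta\}$ are null, and the coverage at $\theta$ converges. Hence $\mathcal A$ is closed.

Suppose that $h_0$ is an interior point of $\mathcal A$. Then there is $N$ such that $h_0+h$ is an interior point for all $h\in\mathcal H_J$ of sufficiently small $C^N$ norm. Let $I_1$ be a matching interval for $\pi_1=\pi e^{h_0}$, and put $z_0=G^{-1}(1-\alpha)$.

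*Step 1: a perturbation.* Fix $t$ in the interior of $J$ such that $C_1(t)=1-\alpha$ and the sets $\{L_1=t\}$, $\{U_1=t\}$ are null. Almost every $t\in J$ qualifies. Let $\eta\downarrow0$, and put $J_\eta=[t,t+\eta]$ and $d=\eta^{N+2}$. Implied constants do not depend on $\eta$.

Take three non-zero smooth functions $\beta_i\ge0$ with disjoint supports in $(0,1)$, and set
$$w(\theta)=\eta^{N+1}\sum_{i=1}^3c_i\,\beta_i\Big(\frac{\theta-t}\eta\Big).$$
Choose the $c_i$ so that $\max_i|c_i|=1$ and $\int w\pi_1=\int\theta w\pi_1=0$. As $\|w\|_{C^N}\to0$, the prior $\pi_2=\pi_1(1+w)$ corresponds to an interior point of $\mathcal A$. Let $I_2$ be a matching interval for it. Taylor's formula gives
$$|m_1-m_2|(x)\lesssim\eta^2d\,e^{-c_0|x|}.\tag{3}$$

The function $W(\theta)=\int_t^\theta w\pi_1$ vanishes outside $J_\eta$ and satisfies $|W'|\lesssim d/\eta$. It changes by an amount of order $d$ across the bump with $|c_i|=1$. Therefore
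$$\sup|W|\lesssim d,\qquad\int_{J_\eta}|W|\gtrsim\eta d.\tag{4}$$

Let $A_i(\theta,x)=\int_{-\infty}^\theta g(x-u)\pi_i(u)\,du$. Credibility means that
$$A_i(L_i(x),x)=\alpha m_i(x)-\int_{U_i(x)}^\infty g(x-u)\pi_i(u)\,du.$$
For $x>t$ and $\eta<z_0$, both $U_i(x)$ exceed $t+\eta$, and beyond that point the priors agree. Lemma 2.3 with $s=t+\eta$, together with (3), thus gives
$$\int_t^\infty\big|A_1(L_1(x),x)-A_2(L_2(x),x)\big|\,dx\lesssim\eta^2d.\tag{5}$$

*Step 2: we show that $L_1(x)=x-z$ whenever $x-z$ is in the interior of $J$.* Define $\tau$ by $\int_{-\infty}^{\tau(\theta)}\pi_2=\int_{-\infty}^\theta\pi_1$. It is a $C^1$ diffeomorphism, equals the identity outside $J_\eta$, and satisfies $|\tau(\theta)-\theta|\asymp|W(\theta)|$. Put $\tilde L=\tau^{-1}\circ L_2$ and $\tilde U=\tau^{-1}\circ U_2$. We have
$$A_2(\tau(\theta),x)-A_1(\theta,x)=\int_{-\infty}^\theta\big(g(x-\tau(u))-g(x-u)\big)\pi_1(u)\,du.$$
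This is zero for $\theta\le t$, equals $(m_2-m_1)(x)$ for $\theta\ge t+\eta$, and is $O(\eta d\,e^{-c_0|x|})$ in between. By (3) and (5),
$$\int_t^\infty\big|A_1(L_1(x),x)-A_1(\tilde L(x),x)\big|\,dx\lesssim\eta^2d+\eta d\int_{\{\tilde L\in J_\eta\}}e^{-c_0|x|}\,dx.\tag{6}$$

In particular, the left side tends to zero. Passing to a sequence of $\eta$, we get $\tilde L\to L_1$ almost everywhere on $(t,\infty)$. For $x\le t$, both $L_1(x)$ and $\tilde L(x)$ are below $t$. Since $\{L_1=t\}$ is null, the last integral in (6) tends to zero. So the left side of (6) is $o(\eta d)$. The mirror statements hold for $\tilde U$ and $U_1$.

Let $B_\theta=\{x:\tilde L(x)\le\theta\le\tilde U(x)\}$ and $B^1_\theta=\{x:\theta\in I_1(x)\}$. By Fubini's theorem, we have shown that
$$\int_{J_\eta}P_\theta(B_\theta\triangle B^1_\theta)\,d\theta=o(\eta d).$$
Both intervals are matching, so $P_{\tau(\theta)}(B_\theta)=1-\alpha=P_\theta(B^1_\theta)$ for almost every $\theta$. Hence
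$$\int_{J_\eta}\big|P_{\tau(\theta)}(B_\theta)-P_\theta(B_\theta)\big|\,d\theta=o(\eta d).\tag{7}$$

On the other hand,
$$P_{\tau(\theta)}(B_\theta)-P_\theta(B_\theta)=-(\tau(\theta)-\theta)\int_{B_\theta}g'(x-\theta)\,dx+O(d^2).$$
For almost every $x$ and all sufficiently small $\eta$ in our sequence, $\mathbf 1(x\in B_\theta)=\mathbf 1(x\in B^1_t)$ for all $\theta\in J_\eta$. The last integral therefore converges, uniformly in $\theta\in J_\eta$, to
$$\int_{B_t^1}g'(x-t)\,dx=g(b_1(t)-t)-g(a_1(t)-t).$$
By (4) and (7), this limit is zero. As $g$ is symmetric and strictly unimodal and $C_1(t)=1-\alpha$, it follows that $a_1(t)=t-z$ and $b_1(t)=t+z$. This holds for almost every $t\in J$, and monotonicity proves the claim.

*Step 3: contradiction.* Step 2 applies to every interior point of $\mathcal A$, hence also to $\pi_2$. Thus $L_1(x)=L_2(x)=x-z$ on $J_\eta+z$. For $x=\theta+z$ with $\theta\in J_\eta$, the integrand in (5) is
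$$\Big|\int_t^\theta g(\theta+z-u)w(u)\pi_1(u)\,du\Big|=g(z)|W(\theta)|+O(\eta d).$$
So (5) gives $\int_{J_\eta}|W|\lesssim\eta^2d$, which contradicts (4). ∎

**Proof of Proposition 2.2.** The rescaled prior is $\pi(\theta)=e^{-\sigma|\theta|}$. Suppose that matching intervals $I$ exist along a sequence $\sigma\to0$.

For a constant $q_+$ near $\alpha/2$, consider the interval with
$$a(\theta)=\theta+G^{-1}(q_+),\qquad b(\theta)=\theta+G^{-1}(q_++1-\alpha).$$
It has exact coverage. Under the prior $e^{-\sigma\theta}$, its defect is
$$\sigma e^{-\sigma x}\Big(\int_{q_+}^{q_++1-\alpha}G^{-1}+O(\sigma)\Big),$$
where the bracket does not depend on $x$. The integral is strictly increasing in $q_+$ and vanishes at $\alpha/2$. So the defect is zero for some $q_+=\alpha/2+o(1)$. Its derivative in $q_+$ at $\alpha/2$ is $2z>0$, which improves this to $q_+=\alpha/2+O(\sigma)$.

The priors $e^{-\sigma|\theta|}$ and $e^{-\sigma\theta}$ agree on $(0,\infty)$, and their marginals differ by $O(\sigma e^{-c_0x})$ for $x\ge0$. Lemma 2.3 and its mirror image give constants $p_\pm=\alpha/2+O(\sigma)$ such that
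$$\int_{\pm\theta>s}|p(\theta)-p_\pm|\,\pi(\theta)\,d\theta\lesssim\sigma e^{-c_0s},\qquad s\ge0.\tag{8}$$
On every compact set we thus have $\int|p-\alpha/2|=O(\sigma)$, and $q=\alpha-p$ almost everywhere. By monotonicity, $a(\theta)\to\theta-z$, $b(\theta)\to\theta+z$, $L(x)\to x-z$ and $U(x)\to x+z$, locally uniformly.

Let $\zeta$ be smooth and $2z$-periodic with mean zero. For $R>z$, let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $[-R,R]$ and supported in $[-R-1,R+1]$. Put $\varphi=\chi\zeta$ and
$$Z=\iint\big(\mathbf 1(\theta\in I(x))-\mathbf 1(|x-\theta|\le z)\big)g(x-\theta)\varphi(x)\,d\theta\,dx.$$
We evaluate $Z$ in two ways, with $R$ fixed.

Since $I$ is credible, the integral over $\theta$ equals $\varphi(x)$ times
$$\int\big(\mathbf 1(\theta\in I(x))-(1-\alpha)\big)g(x-\theta)(1-e^{-\sigma|\theta|})\,d\theta=\sigma B(x)+o(\sigma),$$
where $B=k*|\cdot|$. Thus $Z=\sigma\int\varphi B+o(\sigma)$. Integrating first over $x$ gives instead
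$$Z=\int\big(\alpha/2-p(\theta)\big)\big(\varphi(\theta+z)-\varphi(\theta-z)\big)\,d\theta+o(\sigma).$$
The second factor vanishes for $|\theta|\le R-z$ and has integral zero over each half-line. We may therefore replace $\alpha/2$ by $p_\pm$ on the two half-lines. By (8), $|\int\varphi B|\lesssim e^{-c_0R}$, with a constant independent of $R$.

Because $\int k=\int vk(v)\,dv=0$, the function $B$ decays exponentially. Letting $R\to\infty$ gives $\int\zeta B=0$ for every $\zeta$ as above, so $\mathsf PB$ is constant. But $B''=2k$, and this contradicts Lemma 5.1. ∎

### 5.2 Proofs for Section 3

For a function $q$ with values in $(0,\alpha)$, define
$$a(\theta)=\theta+G^{-1}(q(\theta)),\qquad b(\theta)=\theta+G^{-1}(q(\theta)+1-\alpha).\tag{9}$$
If $a$ and $b$ are increasing bijections, then $[b^{-1},a^{-1}]$ is a monotone interval with coverage exactly $1-\alpha$. Let $\Omega_R=\{|\operatorname{Im}\theta|<R\}$.

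**Lemma 5.2.** *There are $\epsilon_0,c>0$, depending only on $g$ and $\alpha$, with the following property. Suppose that $(\log\pi)'$ extends analytically to $\Omega_R$, $R\ge2$, with modulus at most $\epsilon\le\epsilon_0$. Then there is a real function $q$ with $|q-\alpha/2|+|q'|+|q''|\lesssim\epsilon$ such that the interval given by (9) has defect*
$$|r|+|r'|\lesssim\epsilon e^{-cR}\pi.$$
*The implied constants depend only on $g$ and $\alpha$.*

*Proof.* For $u\in(0,\alpha)$, let
$$\Gamma(v,u)=P\big(\varepsilon>v,\ u\le G(\varepsilon)\le u+1-\alpha\big)-(1-\alpha)P(\varepsilon>v).$$
Then $|\Gamma(v,u)|\lesssim e^{-c_0|v|}$, and $\partial_u\Gamma(v,u)=\mathbf 1(u<G(v)<u+1-\alpha)$ almost everywhere. Put
$$F_q(x)=\frac1{\pi(x)}\int\pi(\theta)\,\Gamma(x-\theta,q(\theta))\,d\theta.$$
Differentiation shows that $r=-(\pi F_q)'$. It therefore suffices to make $F_q$ small on a strip. The formula for $\partial_u\Gamma$ gives
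$$F_{q+\eta}(x)=F_q(x)+\int_0^1\int_{L_s(x)}^{U_s(x)}\frac{\pi(\theta)}{\pi(x)}\,\eta(\theta)\,d\theta\,ds,\tag{10}$$
where $[L_s,U_s]$ is the interval belonging to $q+s\eta$.

Start with $q_0=\alpha/2$. As $\int\Gamma(v,\alpha/2)\,dv=\int vk(v)\,dv=0$, we have
$$F_{q_0}(x)=\int\Big(\frac{\pi(x-v)}{\pi(x)}-1\Big)\Gamma(v,\alpha/2)\,dv.$$
This function is analytic on $\Omega_R$ and bounded there by $C_1\epsilon$. Define
$$\eta_n=-F_{q_n}/(2z),\qquad q_{n+1}=q_n+\eta_n.$$
We claim that, for a large constant $T$, the function $F_{q_n}$ is analytic on $\Omega_{R-nT}$ and bounded there by $2^{-n}C_1\epsilon$, as long as $nT\le R/2$.

Assume this up to $n$. On $\Omega_{R-nT}$, the function $q_n+s\eta_n$ stays within $C_1\epsilon/z$ of $\alpha/2$. Since $G^{-1}$ is analytic near $\alpha/2$ and $1-\alpha/2$, the maps in (9) are analytic there and equal $\theta\mp z+O(\epsilon)$. By Cauchy's estimate they are increasing on the real line. By Rouché's theorem they have analytic inverses on $\Omega_{R-(n+1)T}$, with $U_s(x)=x+z+O(\epsilon)$ and $L_s(x)=x-z+O(\epsilon)$.

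Thus (10), with the inner integral taken along a segment, continues $F_{q_{n+1}}$ to the smaller strip. For $\theta$ on that segment, Cauchy's estimate gives $|\eta_n(\theta)-\eta_n(x)|\lesssim\|\eta_n\|/T$, where the norm is the supremum over $\Omega_{R-nT}$. Also $\pi(\theta)/\pi(x)=1+O(\epsilon)$. Hence
$$F_{q_{n+1}}(x)=F_{q_n}(x)+2z\eta_n(x)+O\big((\epsilon+1/T)\|\eta_n\|\big).$$
The first two terms cancel. Taking $T$ large and $\epsilon_0$ small proves the claim.

Stop at $n=\lfloor R/(2T)\rfloor$. Cauchy's estimates on $\Omega_{R/2}$ give the bounds on $q$, $r$ and their derivatives. ∎

**Lemma 5.3.** *Let $\pi$ and $L$ be $C^1$, with $|(\log\pi)'|\le\epsilon$ and $|L(x)-x+z|+|L'(x)-1|=O(\epsilon)$. For small $\epsilon$ there is a unique $U$ such that $[L,U]$ is credible, and*
$$|U(x)-x-z|+|U'(x)-1|=O(\epsilon).$$
*If $\tilde U(x)=x+z+O(\epsilon)$ and $[L,\tilde U]$ has defect $r$, then $|U-\tilde U|\lesssim|r|/\pi$.*

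*Proof.* With $\omega(x,v)=\pi(x+v)/\pi(x)$, credibility reads
$$\int_{L(x)-x}^{U(x)-x}g(v)\omega(x,v)\,dv=(1-\alpha)\int g(v)\omega(x,v)\,dv.$$
We have $|\omega-1|\le\epsilon|v|e^{\epsilon|v|}$ and $|\partial_x\omega|\le2\epsilon e^{\epsilon|v|}$, and $g$ is bounded below near $z$. The assertions follow from this equation and its derivative in $x$. ∎

**Proof of Theorem 3.1.** After rescaling, Lemma 5.2 applies with $\epsilon\asymp\sigma$ and $R\asymp1/\sigma$. Keep the lower endpoint of the resulting interval and replace the upper endpoint by the one from Lemma 5.3. The new interval is monotone and credible. Its upper endpoint has moved by $O(\sigma e^{-cR})$, and so have $a(\theta)$ and the coverage. ∎

**Proof of Theorem 3.2.** Put $H=\sigma^{\gamma-7/4}$, and note that $H\le\sigma^2$. Implied constants do not depend on $\sigma$, $x$ or $\theta$.

*Step 1: approximation by an analytic prior.* We begin in the original units. The decay of $\hat\pi$ shows that $\pi$ is $C^3$ and lies in the $L^2$-Sobolev space of order $s=\gamma-5/8$. Bounded elements of this space remain in it under composition with smooth functions vanishing at zero [1, Theorem 2.87]. By Assumption 2, we can therefore write $\psi=\psi_1+\psi_2$. Here $\psi_1$ has compact support and lies in the same Sobolev space, while $\psi_2$ is smooth with bounded derivatives of every positive order. In particular, $\psi'$ is bounded.

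Let $\hat K$ be smooth, real, even, compactly supported and equal to 1 near zero. Put
$$\ell=\sigma\log^2(1/\sigma),\qquad K_\ell=\ell^{-1}K(\cdot/\ell),\qquad\psi_0=\psi*K_\ell,\qquad\pi_0=e^{\psi_0}.$$
Then $\psi_0'$ is analytic and bounded on $\Omega_\ell$, uniformly in $\sigma$.

All moments of $K$ of positive order vanish, and $K$ decays faster than any power. Hence $\psi_2-\psi_2*K_\ell=O(\sigma^N)$ uniformly, for every $N$. The same holds for $f=\psi_1-\psi_1*K_\ell$ outside a fixed compact interval $J$ centered at zero. By Plancherel's theorem, $\|f\|_2\lesssim\ell^s$ and $\|f'\|_2\lesssim\ell^{s-1}$. Partition $J$ into cells of length comparable to $\sigma$. The sum over the cells of $\sup|f|$ is
$$\lesssim\sigma^{-1}\int_J|f|+\int_J|f'|\lesssim\sigma^{-1}\ell^s\lesssim H.$$

We now rescale, keeping the names $\pi$ and $\pi_0$. Then $\int\pi=1/\sigma$, $|(\log\pi)'|\lesssim\sigma$, and $\pi\asymp1$ on $J/\sigma$. Using also the tail condition in Assumption 2,
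$$\mathsf P\pi=\frac{1+O(\sigma)}{2z\sigma},\qquad\sum_{j\ge0}\pi(x\pm2jz)\lesssim\frac{\pi(x)}\sigma\quad\text{for }\pm x\ge0.\tag{11}$$
Define
$$\rho(x)=\sup_\theta e^{-c_0|x-\theta|/2}\,|\pi(\theta)-\pi_0(\theta)|+\sigma^\gamma\pi(x).$$
We claim that
$$\sum_{j\ge0}\rho(x\pm2jz)\lesssim H\pi(x)\quad\text{for }\pm x\ge0.\tag{12}$$
By the bound on the cells, the points $\theta\in J/\sigma$ contribute $O(He^{-c_0\operatorname{dist}(x,J/\sigma)/2})$ to the sum, which is $O(H\pi(x))$. Everything else contributes $O(\sigma^{\gamma-1}\pi(x))$ by (11). This proves (12). In particular, $\rho\lesssim H\pi$ and $\mathsf P\rho\lesssim H$.

*Step 2: the defect of a reference interval.* Apply Lemma 5.2 to $\pi_0$, with $\epsilon\asymp\sigma$ and $R=\log^2(1/\sigma)$. Denote the interval by $I_0=[L_0,U_0]$ and the maps in (9) by $a_0,b_0$. The function $u\mapsto G^{-1}(u+1-\alpha)-G^{-1}(u)$ has derivative zero at $\alpha/2$. Therefore
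$$b_0-a_0=2z+O(\sigma^2),\qquad b_0'-a_0'=O(\sigma^2).\tag{13}$$

Let $r$ be the defect of $I_0$ under $\pi$. The defect is linear in the prior. Under $\pi_0$, it and its derivative are $O(\sigma^N\pi)$ for every $N$. As the endpoints of $I_0$ are $x\pm z+O(\sigma)$ and have bounded derivatives,
$$|r|+|r'|\lesssim\rho,\qquad|r-k*(\pi-\pi_0)|\lesssim\sigma\rho.\tag{14}$$

Write $M(x)=M_\sigma(\sigma x)=2z\sigma\,\mathsf P(k*\pi)(x)$. By (2), $|M|+|M'|\lesssim\sigma^\gamma$. Shifting the contour within $\Omega_R$ gives $|\hat\pi_0(\xi)|\lesssim\sigma^{-1}e^{-R|\xi|}$. Since $\hat k(0)=0$, Poisson summation yields $\mathsf P(k*\pi_0)=O(\sigma^N)$ for every $N$. By (11), (12) and (14), the periodic function $\bar r=\mathsf Pr/\mathsf P\pi$ therefore satisfies
$$|\bar r|+|\bar r'|\lesssim\sigma H,\qquad\bar r=M+O(\sigma^2H).\tag{15}$$

*Step 3: the upper bound.* Since $\mathsf P(r-\pi\bar r)=0$, we may define
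$$A(x)=\sum_{j\ge0}(r-\pi\bar r)(x+2jz)=-\sum_{j<0}(r-\pi\bar r)(x+2jz).$$
Use the first series for $x\ge0$ and the second for $x\le0$. Then (11), (12), (14) and (15) give
$$|A|+|A'|\lesssim H\pi,\qquad A(x)-A(x+2z)=r(x)-\pi(x)\bar r(x).\tag{16}$$
Put
$$\lambda(x)=\frac{A(x)}{g(x-L_0(x))\,\pi(L_0(x))},\qquad\upsilon(x)=\frac{A(x)-r(x)}{g(x-U_0(x))\,\pi(U_0(x))}.$$
These functions and their derivatives are $O(H)$. In the defect of $[L_0+\lambda,U_0+\upsilon]$, the first-order terms cancel $r$, leaving $O(H^2\pi)$. Lemma 5.3 gives a monotone credible interval $I_1$ with
$$L_1=L_0+\lambda,\qquad U_1=U_0+\upsilon+O(H^2).$$

Inverting the endpoints, and using that $L_0''$ and $U_0''$ are bounded, we find
$$b_1=b_0-\lambda(b_0)b_0'+O(H^2),\qquad a_1=a_0-\upsilon(a_0)a_0'+O(H^2).$$
Let $D_1=C_1-(1-\alpha)$. Expand $C_1(\theta)=G(b_1-\theta)-G(a_1-\theta)$ around the exact coverage of $I_0$. Then use (13), (16) and (15), in this order, to get
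$$\begin{aligned}
D_1(\theta)&=\frac{(A-r)(a_0)\,a_0'-A(b_0)\,b_0'}{\pi(\theta)}+O(H^2)\\
&=\frac{a_0'}{\pi(\theta)}\big(A(a_0)-r(a_0)-A(a_0+2z)\big)+O(\sigma^2H)\\
&=-\frac{a_0'\,\pi(a_0)}{\pi(\theta)}\,\bar r(a_0)+O(\sigma^2H)\\
&=-M(\theta-z)+O(\sigma^{\gamma+1/4}).
\end{aligned}\tag{17}$$
This proves the second assertion of the theorem and the upper bound in the first.

*Step 4: the lower bound.* Let $I$ be a monotone credible interval. Put $D=C-(1-\alpha)$ and $\delta=\operatorname{ess\,sup}|D|$. By Step 3, we need only consider $\delta\lesssim\sigma^\gamma$. Apply Lemma 2.3 and its mirror image to $I$ and $I_1$, which are credible for the same prior. Together with (11), this gives
$$\int_{\pm\theta>u}\big(|p-p_1|+|q-q_1|\big)\pi\lesssim\sigma^{\gamma-2}\pi(\pm u),\qquad u\ge0.\tag{18}$$

In particular, $|p-p_1|+|q-q_1|$ has integral $O(\sigma^{\gamma-2})$ over every interval of length one. Suppose that $b(\theta)\ge b_1(\theta)+d$ for some $0<d\le1$. As $b$ is non-decreasing and $b_1'\le2$, we have $b\ge b_1+d/2$ on $[\theta,\theta+d/4]$. There $|p-p_1|\gtrsim d$, so $d^2\lesssim\sigma^{\gamma-2}$. The opposite deviation and the function $a$ are treated in the same way. Thus
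$$\sup_\theta\big(|a-a_1|+|b-b_1|\big)\lesssim\sigma^{\gamma/2-1}.\tag{19}$$

Let $x_*$ maximize $|M|$. Let $\zeta\ge0$ be a $2z$-periodic tent function with mean one, supported within distance $\sigma^\kappa$ of $x_*+2z\mathbb Z$. Its Lipschitz constant is $O(\sigma^{-2\kappa})$. Put
$$\Delta(\theta,x)=\big(\mathbf 1(\theta\in I(x))-\mathbf 1(\theta\in I_1(x))\big)g(x-\theta)\pi(\theta).$$
Both intervals are credible, so $\int\Delta(\theta,x)\,d\theta=0$ for every $x$. Hence
$$\int\zeta(a_1(\theta))\,(D-D_1)(\theta)\,\pi(\theta)\,d\theta=\iint\Delta(\theta,x)\big(\zeta(a_1(\theta))-\zeta(x)\big)\,d\theta\,dx.$$

By (18), $\iint|\Delta|\lesssim\sigma^{\gamma-2}$. By (19), $\Delta(\theta,x)\ne0$ forces $x$ to lie within $O(\sigma^{\gamma/2-1})$ of $a_1(\theta)$ or of $b_1(\theta)=a_1(\theta)+2z+O(\sigma^2)$. As $\zeta$ is periodic, the right side is
$$O\big(\sigma^{-2\kappa}(\sigma^{\gamma/2-1}+\sigma^2)\sigma^{\gamma-2}\big).$$
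On the left side, replacing $a_1(\theta)=\theta-z+O(\sigma)$ by $\theta-z$ costs $O(\sigma^{\gamma-2\kappa})$. Let $\nu(d\theta)=\sigma\zeta(\theta-z)\pi(\theta)\,d\theta$. By the choice of $\kappa$,
$$\Big|\int(D-D_1)\,d\nu\Big|\lesssim\sigma^{\gamma-2\kappa}\big(\sigma^{\gamma/2-2}+\sigma\big)\lesssim\sigma^{\gamma+\kappa}.$$

By (11), $\nu$ has total mass $1+O(\sigma)$. On its support, (17) and $|M'|\lesssim\sigma^\gamma$ give $D_1=-M(x_*)+O(\sigma^{\gamma+\kappa})$. Therefore $\delta\ge|M(x_*)|-O(\sigma^{\gamma+\kappa})$. ∎

**Proof of Corollary 3.3.** If $\pi\in C^5$, Assumption 2 makes its first five derivatives integrable, so $\gamma_0=5$ is admissible. If $\hat\pi(\xi)=O(|\xi|^{-\gamma})$, then Theorem 3.2 with exponent $\max(\gamma,\gamma_0)$ and (2) give $\delta_\sigma(\pi)=O(\sigma^\gamma)$.

Conversely, suppose that $\delta_\sigma(\pi)=O(\sigma^\gamma)$. By Lemma 5.1, choose $j\ge1$ with $\hat k(j/(2z))\ne0$. If $\hat\pi(\xi)=O(|\xi|^{-\gamma'})$ for some $\gamma'\ge\gamma_0$, then (2) and Theorem 3.2 give
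$$\Big|\hat\pi\Big(\frac j{2\sigma z}\Big)\Big|\lesssim\max_t|M_\sigma(t)|\lesssim\sigma^\gamma+\sigma^{\gamma'+\kappa_0},\qquad\kappa_0=\min\Big\{\frac14,\frac{\gamma_0-4}6\Big\}.$$
This holds for all small $\sigma$, so $\hat\pi$ decays with exponent $\min(\gamma,\gamma'+\kappa_0)$. Starting from $\gamma'=\gamma_0$, we reach $\gamma$ in finitely many steps.

Finally, under Assumption 2, $\pi$ is $C^\infty$ if and only if $\hat\pi$ decays faster than every power. ∎
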